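\documentclass[12pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LC}{\mathcal{LC}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\csp}{\mathrm{csp}}
\newcommand{\lc}{\mathrm{lc}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\epsilon}
\newcommand{\Os}{O^{*}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Proper Learning of Log-concave Mixtures\\ is as Hard as Bounded-Pathwidth CSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
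\maketitle

\begin{abstract}
We study the time needed to {\em properly} learn a mixture of $k$ univariate log-concave distributions to total variation error $\eps$. Diakonikolas, Kane and Stewart outlined a dynamic program with running time $(1/\eps)^{O(k)}$. We show that its exponent is optimal up to a constant factor, assuming that $k$-Clique requires randomized time $n^{\Omega(k)}$. We also rule out every running time of the form $\varphi(k)\cdot\poly(1/\eps)$, unless the whole W-hierarchy has randomized fixed-parameter algorithms. Both bounds hold over $\R$ and over $\Z$, even when the target is exactly a $k$-mixture.

Specifically, we reduce binary constraint satisfaction on a path decomposition of width $w-1$, with any number of constraints, to properly learning a mixture of $4w$ components with inverse-polynomial error. For the domain $\{1,\dots,N\}$ we give a converse reduction. There, unconditionally, the best exponent of $N/\eps$ for proper learning is within a constant factor of the best exponent for constraint satisfaction of pathwidth $k-1$.
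\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A learning algorithm for a family of distributions receives samples from an unknown member of the family and returns a nearby density. It is {\em proper} if its answer also lies in the family. For mixture models this requirement has a concrete purpose: a proper hypothesis explains the data by $k$ subpopulations of the prescribed shape.

Diakonikolas, Kane and Stewart~\cite{DKS16} gave a robust proper learner for one univariate log-concave distribution, using $O(\eps^{-5/2})$ samples and time $\widetilde O(\eps^{-4})$. It computes a non-proper estimate and then fits a log-concave density to it by finding a shortest path. For mixtures of $k$ log-concave distributions, the first step still takes only $\widetilde O(k/\eps^{5/2})$ time~\cite{ADLS17,DKS16}. The second step, as outlined in Section~4 of~\cite{DKS16}, remembers a value and a slope for every component and takes time $(1/\eps)^{O(k)}$. That paper ends by asking whether time $\poly(k/\eps)$ is possible.

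There is a great deal of room between these two running times, and for Gaussian mixtures it can be used. Li and Schmidt~\cite{LS15} improved a $(1/\eps)^{O(k)}$ proper learner to one with running time $(k\log(1/\eps))^{O(k^4)}+\widetilde O(k/\eps^2)$. So for Gaussians, properness is almost free for every fixed $k$. This leads to the following question:
{\em for log-concave mixtures, must the exponent of $1/\eps$ grow with $k$, and if so, how fast?}

\subsection{Our Results and Comparison to Prior Work}

Throughout, the domain $D$ is $\R$ or $\Z$.

\begin{definition}[Proper Learning]
A function $h:D\to\R_+$ is {\em log-concave} if the set where it is positive is an interval of $D$ on which $\log h$ is concave. Let $\LC_k(D)$ be the set of densities that are sums of at most $k$ log-concave functions. A {\em proper learner} is given $k$, $\eps$ and samples from some $f\in\LC_k(D)$. With probability at least $9/10$, it outputs $h\in\LC_k(D)$ with $\dtv(f,h)\le\eps$. A learner {\em with $r$ extra components} may output any such $h\in\LC_{k+r}(D)$.
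\end{definition}

A robust (agnostic) learner must achieve error $O(\opt)+\eps$ for every target $f$, where $\opt$ is the distance from $f$ to $\LC_k(D)$. Our lower bounds therefore apply to robust learners as well. We reduce from the following problem.

\begin{definition}[Width-$w$ CSP]
An instance of size $n\ge2$ has $w\le n$ registers, the alphabet $[n]$, and $L\le n$ stages. Stage $\ell$ has a set $J_\ell\subseteq[w]$ of {\em released} registers, with $J_1=[w]$, and a list of {\em forbidden patterns} $(j,s,j',s')\in([w]\times[n])^2$. The instance is {\em satisfiable} if there are $\alpha_1,\dots,\alpha_L\in[n]^w$ such that
\begin{itemize}
\item $\alpha_\ell(j)=\alpha_{\ell-1}(j)$ whenever $j\notin J_\ell$, and
\item no forbidden pattern of stage $\ell$ has $\alpha_\ell(j)=s$ and $\alpha_\ell(j')=s'$.
\end{itemize}
\end{definition}

This is binary constraint satisfaction on a path decomposition of width $w-1$, with one stage per bag. The bounds $w,L\le n$ can always be met by adding forbidden symbols. Dynamic programming solves the problem in time $n^{w+O(1)}$, and a single stage already expresses $w$-Clique.

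\begin{theorem}[Main Result]\label{thm:main}
Let $D=\R$ or $D=\Z$. Given a width-$w$ CSP of size $n$, one can compute in time $\poly(n)$ a number $\eps\ge n^{-O(1)}$ and an explicit density $f$ on $D$, supported in $(0,1/\eps]$, such that:
\begin{itemize}
\item[(i)] if the instance is satisfiable, then $f\in\LC_{4w}(D)$;
\item[(ii)] otherwise, $\dtv(f,h)>\eps$ for every $h\in\LC_{4w}(D)$.
\end{itemize}
The implied constants do not depend on $w$. For $D=\R$, the density $f$ is piecewise quadratic with rational coefficients and breakpoints.
\end{theorem}

The number of components does not depend on the number of stages or constraints. This is what makes the resulting lower bound tight. Our computational model is specified in Section~\ref{sec:prelims}.

\begin{theorem}\label{thm:learn}
There is an absolute constant $C$ with the following property. Suppose that $\LC_k(D)$ has a learner with $r\ge0$ extra components and running time $\mathcal T(k,\eps)$, where $k\ge4r+4$. Then CSPs of width $\lfloor k/(4r+4)\rfloor$ and size $n\ge k$ can be decided, with one-sided error, in randomized time $(n\cdot\mathcal T(k,n^{-C}))^{C}$. The reduction is uniform in $k$ and $r$.
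\end{theorem}

\begin{corollary}\label{cor}
The following hold for proper learners of $\LC_k(D)$.
\begin{itemize}
\item[(a)] Suppose that for some $c>0$ and all large $w$, no randomized algorithm solves $w$-Clique in time $O(n^{cw})$. (It suffices to assume this for width-$w$ CSP.) Then for some $c'>0$ and all large $k$, no learner runs in time $O((1/\eps)^{c'k})$.
\item[(b)] No learner runs in time $\varphi(k)\cdot\poly(1/\eps)$ with $\varphi$ computable, unless all problems in $\mathrm{XNLP}$ and in every class $\mathrm W[t]$ have randomized fixed-parameter algorithms.
\item[(c)] No learner runs in time $\poly(k/\eps)$, unless $\mathrm{NP}=\mathrm{RP}$.
\end{itemize}
\end{corollary}

Part (a) matches the running time outlined in~\cite{DKS16}, and part (b) excludes an analogue of the Gaussian algorithm of~\cite{LS15}. Part (c), a by-product, answers the closing question of~\cite{DKS16}. Note that NP-hardness alone would leave open a nearly linear-time algorithm for every fixed $k$.

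On finite domains, the CSP assumption is also necessary. Let $\csp(w)$ be the infimum of all $a\ge1$ such that width-$w$ CSP has a randomized $O(n^a)$-time algorithm. Let $\lc(k)$ be the infimum of all $a\ge1$ such that members of $\LC_k(\Z)$ supported in $[N]$ can be properly learned in time $O((N/\eps)^a)$.

\begin{theorem}\label{thm:equiv}
Unconditionally, $\lc(k)=\Theta(\csp(k))$, with absolute implied constants. The same holds if the learner must achieve error $2\opt+\eps$ for every target on $[N]$.
\end{theorem}

\subsection{Related Work}

\paragraph{Learning Mixtures.}
Log-concave mixtures can be learned non-properly by piecewise polynomial approximation~\cite{CDSS14,ADLS17}, also in Hellinger distance~\cite{CL26}. The closest work to ours is~\cite{DKS16}; we know of no published lower bound on the exponent of its mixture algorithm beyond the sample complexity. Other lower bounds for mixtures concern different tasks, such as density estimation in high dimension~\cite{BRST21} or recovery of individual nonparametric components~\cite{AT22}. A decomposition into the fewest {\em unimodal} functions can be found greedily on the line~\cite{BG11}, and finding one is NP-hard on graphs~\cite{AB25}.

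\paragraph{Parameterized Complexity.}
The class now called XNLP was introduced in~\cite{EST15}. For Corollary~\ref{cor}(b) we use two results of~\cite{BGNS21}: List Coloring parameterized by pathwidth is XNLP-complete, and XNLP-hard problems are $\mathrm W[t]$-hard for all $t$. In Section~\ref{ssec:tests} we encode symbols as points on circles in orthogonal planes. This idea is taken from the hardness proof for norm maximization of Knauer, K\"onig and Werner~\cite{KKW15}; see also~\cite{CGKMR11}.

We do not use the Exponential Time Hypothesis, which was recently refuted. See~\cite{Gas26} for a proof and the history, and~\cite{PW26} for a proposed replacement based on pathwidth. In fact, the algorithm of~\cite{Gas26} solves binary CSPs with $m$ constraints in time $n^{o(m)}$. Hence a reduction that spends new components on each constraint would not give a linear exponent.

\subsection{Overview of our Techniques}

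Our target has $k$ upward jumps followed by $k$ downward jumps. These determine the support of every component and force it to be nearly constant there, say $1+\delta v_i$ with $\delta$ small. Log-concavity then reads roughly $v_i''\le\delta(v_i')^2$. To first order, the $v_i$ are concave functions with a prescribed sum. To second order, a small convex bump in the target can be reproduced only if $\sum_i(v_i')^2$ is large enough. So we can place {\em checkpoints}, each of which demands a lower bound on the Euclidean norm of the vector of slopes.

We use this vector as memory. The difficulty is that the target prescribes only a sum: when it bends, any component may take the bend. Our main idea is a way of addressing individual components. We give component $i$ a slope near $-\Lambda i$, with $\Lambda$ large, and space the checkpoints periodically. A rearrangement argument then shows that a bend at position $2i$ of a period must be taken almost entirely by component $i$, while a bend at position $2i+1$ may be shared freely between components $i$ and $i+1$. This works for any number of periods without further components.

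Shared bends write to the memory, and forced bends read it. If the slopes deviate from their nominal values by $y$, then shifting the nominal values by $q$ adds the term $2\ip qy$ to the squared norm. In this way we can test arbitrary linear inequalities on $y$. The remaining term $|y|^2$ requires the memory to have large norm. We choose the inequalities to describe a polytope inscribed in a sphere, so the memory must lie near one of its $n^w$ vertices.

\subsection{Organization}
Section~\ref{sec:prelims} fixes the model and defines an intermediate problem. Section~\ref{sec:proof} proves Theorems~\ref{thm:main} and~\ref{thm:learn} and Corollary~\ref{cor}. Section~\ref{sec:concl} discusses what remains open. Two auxiliary proofs and the proof of Theorem~\ref{thm:equiv} are in the appendix.

\section{Preliminaries}\label{sec:prelims}

We write $[n]=\{1,\dots,n\}$ and $\dtv(f,h)=\frac12\|f-h\|_1$, and $|\cdot|$ is the Euclidean norm. A log-concave function is unimodal, so between two points it is at least the smaller of its values at those points. Its restrictions to intervals and to arithmetic progressions are log-concave. If $f$ is a density and $h\ge0$ has positive mass, then
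\begin{equation}\label{eq:normalize}
\dtv\bigl(f,\,h/\|h\|_1\bigr)\le\|f-h\|_1 .
\end{equation}

Learners are randomized Turing machines that read the binary digits of their samples on demand. Running times are worst-case over all sample sequences. We allow any representation of hypotheses with two properties. First, one can check in polynomial time that a string is a valid description of a mixture with the allowed number of components. Second, the described density can be evaluated at a rational point, to within $\theta$, in time polynomial in the input length and $1/\theta$. Lists of piecewise exponential components are an example.

For a function $v$ on the integers, its {\em slope} at $x$ is $v(x+1)-v(x)$, and its {\em bend} at $x$ is $2v(x)-v(x-1)-v(x+1)$. Thus $v$ is concave exactly when its bends are nonnegative.

\begin{definition}\label{def:split}
A {\em splitting instance} of order $k$ consists of integers $0<a_1<\dots<a_k<b_1<\dots<b_k$, rational-valued functions $g_i$ on $I_i=[a_i,b_i]\cap\Z$, a set $X\subseteq\{a_k,\dots,b_1-1\}$ of {\em checkpoints}, and rational thresholds $Q(x)\ge0$ for $x\in X$. It has {\em size} $U$ if $U$ is an even integer that bounds $b_k$, all $|g_i(x)|$ and all $Q(x)$.

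An {\em $\eta$-solution} is a list of functions $u_i:\Z\to\R$, with $u_i=0$ outside $I_i$, such that, writing $v_i=g_i+u_i$ on $I_i$:
\begin{itemize}
\item[(S1)] $|u_i(a_i)|\le\eta$ and $|u_i(b_i)|\le\eta$ for every $i$;
\item[(S2)] $|\sum_iu_i(x)|\le\eta$ for every $x$;
\item[(S3)] the bend of $v_i$ at $x$ is at least $-\eta$ whenever $a_i<x<b_i$;
\item[(S4)] $\sum_i(v_i(x+1)-v_i(x))^2\ge Q(x)-\eta$ for every $x\in X$.
\end{itemize}
\end{definition}

\section{Proof of Theorem~\ref{thm:main}: Our Reduction and its Analysis}\label{sec:proof}

\subsection{From Splitting Instances to Log-concave Mixtures}

We first show that log-concave mixtures can express any splitting instance, with a polynomial loss in accuracy.

\begin{proposition}\label{prop:transfer}
Given a splitting instance of order $k$ and size $U$, one can compute, in time polynomial in $U$ and the input length, a number $\eps\ge U^{-O(1)}$ and a density $f$ on $D$, supported in $(0,1/\eps]$, such that:
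\begin{itemize}
\item[(i)] if the instance has a $0$-solution, then $f\in\LC_k(D)$;
\item[(ii)] if $\dtv(f,h)\le\eps$ for some $h\in\LC_k(D)$, then the instance has a $(1/U)$-solution.
\end{itemize}
\end{proposition}

\begin{proof}
Let $C_1$ be a large integer constant, and put
\[
\gamma=U^{-C_1},\quad \delta=\gamma^2,\quad \tau=\gamma^5,\quad \Delta=\tau^2,\quad \eps=\Delta^4,\quad \lambda=1-(k+2)\gamma .
\]
In this proof, $\Os(y)$ denotes a quantity of absolute value at most $U^cy$, where $c$ is an absolute constant {\em that does not depend on $C_1$}. Extend each $g_i$ to $[a_i,b_i]$ by linear interpolation. Let $\beta(z)=\frac12\min(z,1-z)^2$ on $[0,1]$, and $\beta=0$ elsewhere. Define
\[
F(z)=\sum_{i=1}^k\mathbf 1_{[a_i,b_i]}(z)\bigl(1+i\gamma+\delta g_i(z)\bigr)+\delta^2\lambda\sum_{x\in X}Q(x)\,\beta(z-x).
\]
For $D=\R$, let $f$ be proportional to $F$. For $D=\Z$, let $f(z)$ be proportional to $F(\Delta z)$.

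\medskip\noindent{\em Proof of (i).}
Take a $0$-solution and interpolate it linearly. Concavity and (S1) give $v_i\ge-U$, so $v_i=\Os(1)$ by (S2). Let $p_i(x)$ be the slope of $v_i$ at $x\in X$, and let $\lambda_x=\lambda Q(x)/\sum_ip_i(x)^2$, with $0/0=0$. By (S4), $0\le\lambda_x\le\lambda$. The functions
\[
h_i(z)=\mathbf 1_{[a_i,b_i]}(z)\Bigl(1+i\gamma+\delta v_i(z)+\delta^2\sum_{x\in X}\lambda_x\,p_i(x)^2\beta(z-x)\Bigr)
\]
sum to $F$. On its interval, $h_i$ is continuous and $1\le h_i\le1+(k+1)\gamma$. Its derivative jumps only downward, and it is piecewise linear outside the cells $[x,x+1]$ with $x\in X$. On either open half of such a cell, writing $p=p_i(x)$, we have
\[
h_ih_i''\le(1+(k+1)\gamma)\lambda\,\delta^2p^2\le(1-\gamma)\delta^2p^2\le\delta^2p^2(1+\delta\lambda_xp\,\beta')^2=(h_i')^2 .
\]
Hence $h_i$ is log-concave, and so is its restriction to $\Delta\Z$.

\medskip\noindent{\em Proof of (ii). Step 1: passing to a grid.}
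Let $G=\Delta\Z\cap[0,b_k+1]$. We claim that there are log-concave sequences $h_1,\dots,h_k$ on $G$, possibly zero, with
\begin{equation}\label{eq:sup}
\textstyle\sum_ih_i(z)=F(z)+\Os(\Delta)\qquad\text{for all }z\in G.
\end{equation}
For $D=\Z$, multiply the components of $h$ by $\sum_{z\in G}F(z)=\Os(1/\Delta)$.

For $D=\R$, let $\bar h=h\int F$, so that $\|\bar h-F\|_1=\Os(\eps)$. Put $z_0=a_k+\Delta/2$ and $\phi_\theta(z)=z+\theta(z_0-z)$, with $\theta$ uniform in $(0,\Delta/(U+1))$. Each point of $G$ moves toward $z_0$ by less than $\Delta$, so it neither enters nor leaves any interval $[a_i,b_i]$. Hence $F(\phi_\theta(z))=F(z)+\Os(\Delta)$. Since $|z-z_0|\ge\Delta/2$ on $G$,
\[
\mathbb E_\theta\sum_{z\in G}|\bar h-F|(\phi_\theta(z))\le|G|\cdot\frac{U+1}{\Delta}\cdot\frac2\Delta\cdot\|\bar h-F\|_1=\Os(\Delta).
\]
Composing the components of $\bar h$ with a suitable $\phi_\theta$ gives~\eqref{eq:sup}. From now on, all points are in $G$. Note that $1/4$ and $\tau$ are multiples of $\Delta$.

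\medskip\noindent{\em Step 2: each jump uses one component.}
All the sequences are bounded by some $B=\Os(1)$. Between $a_i-\Delta$ and $a_i$ their sum increases by at least $1/2$, so one of them increases by at least $1/(2k)$. By log-concavity, at every $z\le a_i-\tau$ this sequence is at most
\[
B\bigl(1-1/(2kB)\bigr)^{1/\tau}\le2kB^2\tau=\Os(\tau).
\]
It is at least $1/(2k)$ at $a_i$, so different $i$ select different sequences. Relabel so that $a_i$ selects $h_i$. Symmetrically, there is a permutation $\pi$ such that $h_i(b_{\pi(i)})\ge1/(2k)$ and $h_i(z)=\Os(\tau)$ for $z\ge b_{\pi(i)}+\tau$.

On $[a_i,b_{\pi(i)}]$ we have $1/(2k)\le h_i\le B$. As $\log h_i$ is concave, $h_i$ is $\Os(1)$-Lipschitz on the part of this interval at distance at least $1/2$ from its ends. Consequently, every $h_j$ with $j\ne i$ changes by $\Os(\tau)$ between $a_i-\tau$ and $a_i$. Comparing~\eqref{eq:sup} at these two points, and arguing likewise at the right end, we obtain
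\begin{equation}\label{eq:ends}
\begin{split}
h_i(a_i)&=1+i\gamma+\delta g_i(a_i)+\Os(\tau),\\
h_i(b_{\pi(i)})&=1+\pi(i)\gamma+\delta g_{\pi(i)}(b_{\pi(i)})+\Os(\tau).
\end{split}
\end{equation}

\medskip\noindent{\em Step 3: $\pi$ is the identity.}
Suppose that $\pi(j)=j$ for all $j<i$. For these $j$, unimodality and~\eqref{eq:ends} give $h_j\ge1+j\gamma-\Os(\delta)$ on $[a_j,b_j]$. Then~\eqref{eq:sup} gives $h_i(a_i+1/2)\le1+i\gamma+\Os(\delta)$. So $\log h_i$ rises by at most $\Os(\delta)$ from $a_i$ to $a_i+1/2$. By concavity, $h_i(b_{\pi(i)})\le1+i\gamma+\Os(\delta)$. Since $\delta=\gamma^2$, equation~\eqref{eq:ends} forces $\pi(i)\le i$, and hence $\pi(i)=i$.

\medskip\noindent{\em Step 4: extracting a solution.}
On $[a_i,b_i]$ put $v_i=(h_i-1-i\gamma)/\delta$ and $u_i=v_i-g_i$, and put $u_i=0$ elsewhere. We have shown that $v_i\ge-\Os(1)$; in particular $h_i\ge1$ on $[a_i,b_i]$. At every multiple $z$ of $1/4$, equation~\eqref{eq:sup} and Step~2 give
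\begin{equation}\label{eq:sum}
\sum_iu_i(z)=\delta\lambda\sum_{x\in X}Q(x)\beta(z-x)+\Os(\gamma^3).
\end{equation}
Thus $v_i=\Os(1)$ at these points. Since $\beta$ vanishes on $\Z$, equations~\eqref{eq:ends} and~\eqref{eq:sum} yield (S1) and (S2) with error $\Os(\gamma^3)$.

For $z\pm d\in[a_i,b_i]$, log-concavity bounds $h_i(z-d)+h_i(z+d)-2h_i(z)$ by $(\sqrt{h_i(z+d)}-\sqrt{h_i(z-d)})^2$. Using $h_i\ge1$, we get
\begin{equation}\label{eq:second}
v_i(z-d)+v_i(z+d)-2v_i(z)\le\tfrac\delta4\bigl(v_i(z+d)-v_i(z-d)\bigr)^2 .
\end{equation}
Taking $d=1$ gives (S3) with error $\Os(\delta)$.

Finally, let $x\in X$. Sum~\eqref{eq:second} over $i$ with $z=x+1/4$ and $d=1/4$. The $g_i$ are linear on $[x,x+1]$, and $\beta(0)+\beta(1/2)-2\beta(1/4)=1/16$. So~\eqref{eq:sum} gives
\[
\lambda Q(x)\le\sum_i\bigl(2v_i(x+1/2)-2v_i(x)\bigr)^2+\Os(\gamma).
\]
The numbers $v_i(x)+v_i(x+1)-2v_i(x+1/2)$ are bounded above by $\Os(\delta)$, by~\eqref{eq:second}, and their sum is $\Os(\delta)$, by~\eqref{eq:sum}. Hence each of them is $\Os(\delta)$. We may therefore replace $2v_i(x+1/2)-2v_i(x)$ by $v_i(x+1)-v_i(x)$ in the last display. As $\lambda=1-\Os(\gamma)$, this proves (S4) with error $\Os(\gamma)$. For $C_1$ large enough, all four errors are at most $1/U$.
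\end{proof}

\subsection{Encoding Constraints by Affine Tests}\label{ssec:tests}

Fix a width-$w$ CSP of size $n$, and let $k=4w$. We divide a vector $\xi\in\R^k$ into consecutive {\em blocks} $\xi^1,\dots,\xi^w\in\R^4$, one per register. Let $V\subset\R^4$ be the plane orthogonal to $(1,1,1,1)$ and $(1,2,3,4)$. For $s\in[n]$, define
\[
e_s=\frac{(n^2-5s^2)\,(1,-1,-1,1)+2ns\,(1,-3,3,-1)}{2(n^2+5s^2)} .
\]
These are rational unit vectors in $V$. For $s\ne s'$,
\[
1-\ip{e_s}{e_{s'}}=\frac{10n^2(s-s')^2}{(n^2+5s^2)(n^2+5s'^2)}\ \ge\ \nu:=\frac1{4n^2}.
\]

Let $\rho=10^{-4}n^{-6}$. To stage $\ell\le L$ we attach the following affine functions, called its {\em tests}:
\begin{itemize}
\item $A(\xi)=1+\ip q{\xi^j}-\max_s\ip q{e_s}$, for every $j\in[w]$ and every $q\in(\rho\Z)^4$ with $|q|\le1$;
\item $A(\xi)=\frac12\bigl(\ip{e_s}{\xi^j}+\ip{e_{s'}}{\xi^{j'}}+\nu\bigr)$, for every forbidden pattern $(j,s,j',s')$ of the stage.
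\end{itemize}
Add copies of the zero function so that all stages have the same number $H=\poly(n)$ of tests. Then append $L$ mirror stages: stage $L+\ell$ has $J_{L+\ell}=J_\ell$, and it has the test $\xi\mapsto A(-\xi)$ for each test $A$ of stage $\ell$. Every test has a gradient of norm at most $1$ and satisfies $|A(0)|\le2$.

\begin{lemma}\label{lem:tests}
\begin{itemize}
\item[(i)] If the CSP is satisfiable, there are $\xi_1,\dots,\xi_{2L}\in\R^k$, all of whose blocks are unit vectors in $V$, such that $\xi_\ell^j=\xi_{\ell-1}^j$ for $j\notin J_\ell$, $|A(\xi_\ell)|\le1$ for all tests $A$ of stage $\ell$, and $\sum_\ell\xi_\ell=0$.
\item[(ii)] Suppose that $\xi_1,\dots,\xi_{2L}\in\R^k$ satisfy $|\xi_\ell^j-\xi_{\ell-1}^j|\le\rho$ for $j\notin J_\ell$, $A(\xi_\ell)\le1+\rho$ for all tests $A$ of stage $\ell$, and $\sum_\ell(|\xi_\ell|^2-w)\ge-\rho$. Then the CSP is satisfiable.
\end{itemize}
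\end{lemma}

The proof is in Appendix~\ref{app:tests}.

\subsection{Main Construction}

\begin{proposition}\label{prop:main}
Given a width-$w$ CSP of size $n$, one can compute in time $\poly(n)$ a number $\eta\ge n^{-O(1)}$ and a splitting instance of order $k=4w$ and size $\poly(n)$ such that:
\begin{itemize}
\item[(i)] if the CSP is satisfiable, the instance has a $0$-solution;
\item[(ii)] if the instance has an $\eta$-solution, the CSP is satisfiable.
\end{itemize}
\end{proposition}

\begin{proof}
Let $C_2$ be a large integer constant, and put
\[
P=2k+1,\quad T=8LH+2,\quad K=n^{C_2},\quad\Lambda=K^4,\quad\zeta=6K^{-2},\quad\eta=K^{-8}.
\]
In this proof, $\Os(y)$ denotes a quantity of absolute value at most $n^cy$, where the absolute constant $c$ does not depend on $C_2$. In particular, $k$, $P$ and $T$ are $\Os(1)$. Let $\iota=(1,2,\dots,k)$ and $\mathbf 1=(1,\dots,1)$.

\medskip\noindent{\em The instance.}
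For $0\le t\le T$, {\em period $t$} consists of the integers $tP+m$ with $1\le m\le P$. Let
\[
a_i=2i,\qquad b_i=TP+2i,\qquad X=\{P,2P,\dots,TP\}.
\]
We call $tP$ {\em checkpoint $t$}. Each checkpoint has an affine function $A_t$ and a number $R_t$. For $t\in\{1,T\}$, both are zero. The other checkpoints have $R_t=w$, and they are divided into $2L$ consecutive runs of length $4H$, one per stage. Within a run, each test $A$ of the stage occupies four consecutive checkpoints, whose functions are
\[
0,\quad A,\quad 0,\quad -A .
\]

Say that block $j$ is {\em open} in period $t$ if checkpoint $t+1$ is the first of a stage $\ell$ with $j\in J_\ell$, or if $t+1=T$. For $1\le t<T$ and $1\le i<k$, define the {\em capacity}
\[
c_{t,i}=\frac K\Lambda\cdot\mathbf 1[i=1]\;+\;2\cdot\mathbf 1[\text{$i$ and $i+1$ lie in one block, which is open in period $t$}].
\]
Set $c_{t,i}=0$ if $t\in\{0,T\}$ or $i\in\{0,k\}$.

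The {\em nominal slopes} at checkpoint $t$ are the coordinates of
\[
\sigma_t=-\Lambda\iota+K\nabla A_t-3tK\,\mathbf 1 .
\]
Let $g_i(a_i)=0$, and give $g_i$ the initial slope $\sigma_{1,i}$. In each period $t$ with $1\le t<T$, give it the three bends
\[
\begin{array}{c|c|c}
\text{at }tP+2i-1&\text{at }tP+2i&\text{at }tP+2i+1\\\hline
c_{t,i-1}&\sigma_{t,i}-\sigma_{t+1,i}-c_{t,i-1}-c_{t,i}&c_{t,i}
\end{array}
\]
and no others. The slope of $g_i$ at checkpoint $t$ is then $\sigma_{t,i}$. Since $\sigma_{t,i}-\sigma_{t+1,i}\ge K\ge6$, each $g_i$ is concave. Finally, let
\[
Q(tP)=|\sigma_t|^2+R_t-2KA_t(0)-\zeta,
\]
which is positive because $|\sigma_t|\ge\Lambda/2$. The instance has size $\poly(n)$. For every $y\in\R^k$,
\begin{equation}\label{eq:energy}
|\sigma_t+y|^2-Q(tP)=-2\Lambda\ip\iota y-6tK\ip{\mathbf 1}y+2KA_t(y)+|y|^2-R_t+\zeta .
\end{equation}

\medskip\noindent{\em Proof of (i).}
Take the vectors $\xi_\ell$ of Lemma~\ref{lem:tests}(i). They are orthogonal to $\mathbf 1$ and $\iota$. Let $\omega=(-1,1,0,\dots,0)$. Put $y_1=y_T=0$, and for a checkpoint $t$ of stage $\ell$ put
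\[
y_t=\xi_\ell+\psi_t\,\omega,\qquad\text{where }\psi_t=(K/\Lambda)A_t(\xi_\ell).
\]
Then $\sum_ty_t=0$. Let $z_{t,i}=y_{t,1}+\dots+y_{t,i}$. We claim that
\begin{equation}\label{eq:cap}
|z_{t+1,i}-z_{t,i}|\le c_{t,i}\qquad(1\le t<T).
\end{equation}
Indeed, a unit vector in $V$ has coordinate sum $0$ and partial sums in $[-1,1]$, and only open blocks of the $\xi_\ell$ change. The term $\psi_t\omega$ affects only the partial sum with $i=1$. Of $\psi_t$ and $\psi_{t+1}$, one is zero and the other is at most $K/\Lambda$ in absolute value. This proves~\eqref{eq:cap}.

For $1\le i<k$, let $Z_i$ be the function that is zero far to the left, has slope $z_{t,i}$ on $[(t-1)P+2i+1,\;tP+2i+1]$ for each $t\in[T]$, and has slope zero elsewhere. It vanishes outside $[P,TP]$, because $z_{1,i}=z_{T,i}=\sum_tz_{t,i}=0$. Set $Z_0=Z_k=0$ and $u_i=Z_i-Z_{i-1}$.

Conditions (S1) and (S2) hold exactly. The bends of $u_i$ occur at the points $tP+2i\pm1$, and by~\eqref{eq:cap} they are no larger in absolute value than those of $g_i$. This gives (S3). The slope of $u_i$ at checkpoint $t$ is $y_{t,i}$. At $y=y_t$, the right side of~\eqref{eq:energy} equals $\zeta$ if $t\in\{1,T\}$, and otherwise it equals
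\[
2K\psi_t\ip{\nabla A_t}\omega+2\psi_t\ip{\xi_\ell}\omega+2\psi_t^2+\zeta\ \ge\ \zeta-2\sqrt2\,(K+1)K/\Lambda\ \ge\ 0 .
\]
This gives (S4).

\medskip\noindent{\em Proof of (ii).}
Take an $\eta$-solution. For $0\le t\le T+1$, let $y_{t,i}=u_i(tP+1)-u_i(tP)$ and $z_{t,i}=y_{t,1}+\dots+y_{t,i}$. Note that $y_0=y_{T+1}=0$ and $|z_{t,k}|\le2\eta$.

\medskip\noindent{\em Step 1: a crude bound.}
The bends of $g_i$ add up to $3(T-1)K$, so $g_i$ exceeds its chord over $I_i$ by at most $\Os(K)$. By (S1) and (S3), $v_i$ lies at most $\Os(\eta)$ below that chord. Hence $u_i\ge-\Os(K)$ for all $i$. Together with (S2), this gives $u_i=\Os(K)$, and so $|y_t|=\Os(K)$.

\medskip\noindent{\em Step 2: the price of a misplaced bend.}
Let $\kappa_i(t,m)$ be the bend of $u_i$ at $tP+m$, for $0\le t\le T$ and $1\le m\le P$. These points include all nonzero bends of $u_i$. Call $(i,t,m)$ {\em misplaced} if $|m-2i|\ge2$, and let
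\[
W=\sum_{(i,t,m)\text{ misplaced}}|\kappa_i(t,m)| .
\]
The endpoints of $I_i$ have $m=2i$. At all other points we can apply (S3) if the point is inside $I_i$, and (S1) if it is outside. With (S2), this gives
\begin{equation}\label{eq:kappa}
\begin{gathered}
\kappa_i(t,m)\ge-\eta\ \text{ if $(i,t,m)$ is misplaced},\qquad \Bigl|\sum_i\kappa_i(t,m)\Bigr|\le4\eta,\\
\kappa_i(t,2i+1)\ge-c_{t,i}-\eta,\qquad\kappa_{i+1}(t,2i+1)\ge-c_{t,i}-\eta\qquad(1\le i<k).
\end{gathered}
\end{equation}
By telescoping,
\begin{equation}\label{eq:tele}
\textstyle\sum_m\kappa_i(t,m)=y_{t,i}-y_{t+1,i}.
\end{equation}
Since $u_i$ has finite support, $\sum_{t,m}\kappa_i(t,m)=0$ and $\sum_{t,m}(tP+m)\kappa_i(t,m)=0$. Therefore
\[
\sum_{t,m}m\,\kappa_i(t,m)=-P\sum_{t=0}^Tt\,(y_{t,i}-y_{t+1,i})=-P\sum_{t=1}^Ty_{t,i}.
\]
Now weight $\kappa_i(t,m)$ by $\lfloor(m-2i)^2/4\rfloor=\lfloor m^2/4\rfloor-im+i^2$, and sum. The first of the three terms contributes $\Os(\eta)$ by~\eqref{eq:kappa}, and the third contributes $0$. Hence
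\[
\sum_{i,t,m}\bigl\lfloor(m-2i)^2/4\bigr\rfloor\,\kappa_i(t,m)=P\sum_{t=1}^T\ip\iota{y_t}+\Os(\eta).
\]
The weight is at least $1$ on misplaced triples, where $\kappa_i\ge-\eta$, and it is zero on all other triples. We conclude that
\begin{equation}\label{eq:price}
W\le P\sum_{t=1}^T\ip\iota{y_t}+\Os(\eta).
\end{equation}

\medskip\noindent{\em Step 3: the capacities are nearly respected.}
We claim that, for $0\le t\le T$ and $0\le i\le k$,
\begin{equation}\label{eq:move}
|z_{t+1,i}-z_{t,i}|\le c_{t,i}+W+\Os(\eta).
\end{equation}
This is clear for $i\in\{0,k\}$. Otherwise, \eqref{eq:tele} gives $z_{t,i}-z_{t+1,i}=\sum_m\sum_{i'\le i}\kappa_{i'}(t,m)$. For $m\ge2i+2$, all terms of the inner sum are misplaced. For $m\le2i$, the inner sum is within $4\eta$ of $-\sum_{i'>i}\kappa_{i'}(t,m)$, all of whose terms are misplaced. These two ranges together contribute at most $W+\Os(\eta)$ in absolute value. For $m=2i+1$, by~\eqref{eq:kappa}, the sums over $i'\le i$ and over $i'>i$ are both at least $-c_{t,i}-k\eta$, and they add up to at most $4\eta$. So each has absolute value at most $c_{t,i}+(k+4)\eta$. This proves~\eqref{eq:move}.

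\medskip\noindent{\em Step 4: adding up the checkpoints.}
For $t\in[T]$, define the {\em slack}
\[
S_t=-2\Lambda\ip\iota{y_t}+2KA_t(y_t)+|y_t|^2-R_t+2\zeta .
\]
By (S4), \eqref{eq:energy} and $|\ip{\mathbf 1}{y_t}|\le2\eta$, we have $S_t\ge\zeta-\Os(K\eta)\ge0$. Summing over $t$ and using~\eqref{eq:price}, we get
\begin{equation}\label{eq:total}
\sum_tS_t+\frac{2\Lambda}PW\le2K\sum_tA_t(y_t)+\sum_t(|y_t|^2-R_t)+\Os(K^{-2}).
\end{equation}

We use this inequality twice. First, its right side is $\Os(K^2)$ by Step~1, so $W=\Os(K^{-2})$. By~\eqref{eq:move}, from $y_t$ to $y_{t+1}$ an open block moves by $\Os(1)$, and any other block moves by $\Os(K^{-2})$. It follows that $|y_t|=\Os(1)$ for all $t$, and that $|y_1|$ and $|y_T|$ are $\Os(K^{-2})$. Let $\xi_\ell$ be the vector $y_t$ at the first checkpoint of stage $\ell$. Then $|y_t-\xi_\ell|=\Os(K^{-2})$ throughout that stage, and
\begin{equation}\label{eq:c1}
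|\xi_\ell^j-\xi_{\ell-1}^j|=\Os(K^{-2})\qquad\text{for }j\notin J_\ell .
\end{equation}

Second, the functions $A_t$ of each stage sum to zero, so $\sum_tA_t(y_t)=\Os(K^{-2})$. Now~\eqref{eq:total} becomes
\[
\sum_tS_t+\frac{2\Lambda}PW\le4H\sum_\ell(|\xi_\ell|^2-w)+\Os(K^{-1}).
\]
All terms on the left are nonnegative, and the right side is $\Os(1)$. Thus
\begin{equation}\label{eq:c2}
\sum_\ell(|\xi_\ell|^2-w)\ge-\Os(K^{-1}),\qquad S_t=\Os(1),\qquad\Lambda W=\Os(1).
\end{equation}

\medskip\noindent{\em Step 5: the tests are passed.}
Let $A$ be a test of stage $\ell$, and take checkpoints $t,t+1$ of this stage with $A_t=0$ and $A_{t+1}=A$. No block is open in period $t$, so $\sum_ic_{t,i}=K/\Lambda$. Since $\ip\iota{y_t}=kz_{t,k}-\sum_{i<k}z_{t,i}$, the bounds~\eqref{eq:move} and~\eqref{eq:c2} give $\Lambda|\ip\iota{y_{t+1}-y_t}|\le K+\Os(1)$. Therefore
\[
2KA(y_{t+1})=S_{t+1}-S_t+2\Lambda\ip\iota{y_{t+1}-y_t}-|y_{t+1}|^2+|y_t|^2\le2K+\Os(1),
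\]
and so $A(\xi_\ell)\le1+\Os(K^{-1})$. For $C_2$ large enough, this bound, \eqref{eq:c1} and~\eqref{eq:c2} give the three hypotheses of Lemma~\ref{lem:tests}(ii). Hence the CSP is satisfiable.
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:main}, and choose a size $U=\poly(n)$ for the resulting instance with $U\ge1/\eta$. Then apply Proposition~\ref{prop:transfer}. If the CSP is satisfiable, there is a $0$-solution, so $f\in\LC_{4w}(D)$. If $f$ is within $\eps$ of a member of $\LC_{4w}(D)$, there is an $\eta$-solution, so the CSP is satisfiable.
\end{proof}

To handle all values of $k$, and extra components, we place several densities side by side. Let $w=\lfloor k/(4r+4)\rfloor$, take $f$ and $\eps$ from Theorem~\ref{thm:main}, and let $N=\lceil1/\eps\rceil$. Take $r+1$ copies of $f$ and $k-4w(r+1)$ copies of the uniform density on $[0,N]\cap D$. Translate the $j$-th density in this list by $j(N+2)$, and let $f^*$ be the average of the translates. Put $\eps'=\eps/(6k^2N)$. The following claim is proved in Appendix~\ref{app:copies}.

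\begin{claim}\label{clm:copies}
If the CSP is satisfiable, then $f^*\in\LC_k(D)$. Otherwise, $\|f^*-h\|_1>\eps'$ for every $h\in\LC_{k+r}(D)$.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Run the learner on samples from $f^*$, with an accuracy parameter $n^{-C}\le\eps'/8$. Given the preceding digits, each digit of a sample is a coin flip whose rational bias is computable in polynomial time. So we can simulate the learner with polynomial overhead and negligible statistical error. Reject if its output is not a valid description of some $h\in\LC_{k+r}(D)$.

Otherwise, compute $\dtv(f^*,h)=1-\|\min(f^*,h)\|_1$ to within $\eps'/8$. On $\Z$, this is a sum of $\poly(n)$ terms. On $\R$, we may truncate each component of $h$ at height $\max f^*$ without changing $\min(f^*,h)$. The components are unimodal, so $\min(f^*,h)$ is a function of variation $\poly(n)$ on an interval of length $\poly(n)$. A Riemann sum with $\poly(n)$ terms therefore suffices.

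Accept if the estimate is at most $\eps'/4$. By Claim~\ref{clm:copies}, satisfiable instances are accepted with probability at least $2/3$, and unsatisfiable instances are never accepted.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Use Theorem~\ref{thm:learn} with $r=0$. The $w$-Clique problem is the one-stage CSP that forbids $(j,s,j',s')$ whenever $j\ne j'$ and the vertices $s,s'$ are equal or nonadjacent. A learner with running time $O((1/\eps)^a)$, $a\ge1$, thus solves width-$\lfloor k/4\rfloor$ CSP, and hence $\lfloor k/4\rfloor$-Clique, in time $O(n^{O(a)})$. This gives (a). Part (c) follows because Clique is NP-complete. List Coloring on a graph of pathwidth $w-1$ is a width-$w$ CSP, so (b) follows from the results of~\cite{BGNS21} quoted in the introduction.
\end{proof}

\section{Discussion and Future Directions}\label{sec:concl}

The dynamic program of~\cite{DKS16} carries $O(k\log(1/\eps))$ bits from left to right. Our construction shows that, once $1/\eps$ exceeds a fixed power of $k$, the slopes of $k$ log-concave functions with a prescribed sum can be made to store, test and overwrite $\Omega(k\log(1/\eps))$ bits.

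The constant in our exponent is very small, so we obtain nothing for small values such as $k=2$. Our lower bound also weakens when extra components are allowed. Under the assumption of Corollary~\ref{cor}(a), the exponent is $\Omega(k/(r+1))$ with $r$ extra components, provided that $k/(r+1)$ is large. This says nothing about learners that output $2k$ components. Is the trade-off tight? That is, can one learn with $(1+\theta)k$ components in time $\varphi(k)\cdot(1/\eps)^{O(1/\theta)}$, for every $\theta\in(0,1]$?

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:tests}}\label{app:tests}

\begin{proof}
(i) Given a satisfying sequence, put $\xi_\ell^j=e_{\alpha_\ell(j)}$ and $\xi_{L+\ell}=-\xi_\ell$. Tests of the first kind take values in $[-1,1]$, because $|\ip q{e_s}|\le1$ for all $s$. In a test of the second kind, both inner products lie in $[-1,1]$ and one of them is at most $1-\nu$. So its value is also in $[-1,1]$. The other assertions are immediate.

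(ii) Let $\Pi$ be the convex hull of $e_1,\dots,e_n$. Let $y$ be a block of some $\xi_\ell$ with $\ell\le L$, and let $d$ be its distance from $\Pi$. If $d>0$, some unit vector $q^*$ satisfies $\ip{q^*}y-\max_s\ip{q^*}{e_s}=d$. Round the coordinates of $q^*$ toward zero to get $q\in(\rho\Z)^4$ with $|q|\le1$ and $|q-q^*|\le2\rho$. The test for $q$ gives
\[
d\le\rho+2\rho(|y|+1)\le\rho+2\rho(d+2).
\]
So $d\le6\rho$ and $|y|^2\le1+13\rho$. The same norm bound holds in the mirror stages.

There are at most $2n^2$ blocks in all, so the hypothesis on norms gives $|y|^2\ge1-\rho-26n^2\rho$. Let $y'=\sum_s\theta_se_s$ be the point of $\Pi$ nearest to $y$, written as a convex combination. Then
\[
\sum_s\theta_s|e_s-y'|^2=1-|y'|^2\le1-|y|^2+13\rho\le30n^2\rho .
\]
Hence $y$ is within $n\sqrt{30\rho}+6\rho<\nu/4$ of some $e_s$. For $y=\xi_\ell^j$, let $\alpha_\ell(j)$ be this $s$.

Distinct vectors $e_s$ are at distance at least $\sqrt{2\nu}>\nu/2+\rho$, so $\alpha_\ell(j)=\alpha_{\ell-1}(j)$ for $j\notin J_\ell$. If $\alpha_\ell$ matched a forbidden pattern, the corresponding test would have value at least $1+\nu/4>1+\rho$. So $\alpha_1,\dots,\alpha_L$ satisfy the CSP.
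\end{proof}

\subsection{Proof of Claim~\ref{clm:copies}}\label{app:copies}

\begin{proof}
The first assertion follows by counting components. For the second, suppose that $h$ is a sum of $k+r\le2k$ log-concave functions and that $\|f^*-h\|_1\le\eps'$. There are at most $k$ translates of $[0,N]$, and each gap between consecutive translates contains a point where $h\le\eps'$. By unimodality, each component exceeds $\eps'$ on at most one translate. Assign it to that translate, if there is one.

Fix a translate. Restrict its assigned components to it, add them up, and multiply by the number of translates. The result differs from the density placed there by at most $k\bigl(\eps'+2k(N+1)\eps'\bigr)<\eps$ in $L_1$. In particular, every translate is assigned at least one component. This leaves at most $4w(r+1)+r$ components for the $r+1$ copies of $f$, so some copy is assigned at most $4w$. By~\eqref{eq:normalize}, $f$ is within $\eps$ of a member of $\LC_{4w}(D)$. By Theorem~\ref{thm:main}, the CSP is satisfiable.
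\end{proof}

\subsection{Proof of Theorem~\ref{thm:equiv}}

\begin{proof}
We use the following standard device. With one spare register and a polynomially larger alphabet, two stages can impose any relation between the old and new contents of a bounded number of registers. The first stage releases the spare register, which guesses a tuple of the relation, and checks the tuple against the old contents. The second stage releases the registers concerned and checks their new contents against the tuple.

\medskip\noindent{\em Lower bound.}
For $D=\Z$, the target in the proof of Theorem~\ref{thm:learn} is supported in $[\poly(n)]$. Hence $\csp(\lfloor k/4\rfloor)=O(\lc(k))$ for $k\ge4$. Next, merge registers in groups of eight, and update the groups through a spare register. This turns an instance of width $k+3$ into one of width $\lceil(k+3)/8\rceil+1$ and size $n^{O(1)}$. For $k\ge24$, the new width is at most $\lfloor k/4\rfloor$. Since $\csp$ is nondecreasing,
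\begin{equation}\label{eq:group}
\csp(\lfloor k/4\rfloor)\le\csp(k)\le\csp(k+3)=O(\csp(\lfloor k/4\rfloor)).
\end{equation}
So $\csp(k)=O(\lc(k))$ for $k\ge24$. For smaller $k$ this is trivial, as $\csp(k)=O(1)$ and $\lc(k)\ge1$.

\medskip\noindent{\em Upper bound.}
Let $f$ be any density on $[N]$. Using $O(N/\eps^2)$ samples, compute the empirical density $\hat f$. It satisfies $\|f-\hat f\|_1\le\eps$ with probability at least $0.99$. Let $\theta=1/\lceil kN/\eps\rceil$.

Call a function {\em simple} if it is zero, or if it equals $e^\phi$ on an interval of $[N]$ and zero elsewhere, where $\phi$ is concave and piecewise linear, with integer knots and with knot values in $\theta\Z\cap[-1/\theta,0]$. Every log-concave $h_i\le1$ is within $\theta$ of a simple function at all points of $[N]$. To see this, restrict to the interval where $h_i\ge\theta$, round $\log h_i$ down to multiples of $\theta$, and take the least concave majorant, which lies between $\log h_i-\theta$ and $\log h_i$. Hence some sum of $k$ simple functions is within $2\opt+O(\eps)$ of $\hat f$ in $L_1$.

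We search for such a sum with a CSP that scans $x=1,\dots,N$. Register $i\le k$ holds either the knots and knot values of a linear piece of the $i$-th function that covers $x$, or one of the symbols ``not started'' and ``finished''. A support consisting of one point is a degenerate piece, which must be followed by ``finished''. When $x$ advances, we update these registers one at a time. A piece is kept for as long as it covers $x$. If another piece follows it, that piece must start at its right endpoint, with the same value and no larger slope.

Two more registers hold multiples of $\theta$. One accumulates the $k$ function values at $x$, each computed to within $\theta$. The other accumulates, over $x$, the absolute differences between these totals and $\hat f(x)$, the latter also rounded. Its final content is within $2\eps$ of the $L_1$ error, and the last stage compares it with a threshold.

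Including the spare register, this CSP has width $k+3$ and size $(kN/\eps)^{O(1)}$. We find the least feasible threshold, and then a solution by fixing register contents one at a time. This takes $(kN/\eps)^{O(1)}$ calls to the decision algorithm, each amplified by repetition. The resulting sum is within $2\opt+O(\eps)$ of $\hat f$ in $L_1$. By~\eqref{eq:normalize}, normalizing it gives $h\in\LC_k(\Z)$ with $\dtv(f,h)\le2\opt+O(\eps)$. (If the sum is zero, then $2\opt+O(\eps)\ge1$, and any hypothesis will do.)

After rescaling $\eps$, we have a robust proper learner with exponent $O(\csp(k+3))$. This is $O(\csp(k))$, by~\eqref{eq:group} for $k\ge24$ and trivially for smaller $k$. The upper bound holds for robust learners and the lower bound for non-robust ones, so both assertions of the theorem follow.
\end{proof}

\end{document}
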